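\documentclass{autart}
\usepackage{amsmath,amssymb,bm}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rout}{\mathrm{out}}

\begin{document}

\begin{frontmatter}
\title{Sharp Linearization Error Bounds for Isothermal Euler Flow near Subsonic Steady States of Pipeline Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the error made by linearizing the isothermal Euler equations about a subsonic steady state of a gas network with arbitrary topology and time-varying compressors. For inputs of small amplitude $\kappa$ and modulus of continuity $\omega$, and compatible initial states within $\kappa$ of the steady state in $C^1$, the error is $O(\kappa^2+\omega(\kappa))$. This holds in the maximum norm for classical solutions, and in the $L^2$ norm for entropy solutions that have strong traces and stay within $\kappa$ of the steady state. The bound is valid on every finite horizon. It is uniform in time if the linear system has stable eigenvalues and friction satisfies an explicit attenuation condition. We construct inputs that attain this order on every network. In particular, the quadratic bound known for lumped models fails for the Euler equations when only the amplitude is restricted. We prove that it is recovered after averaging over a fixed time window, with a constant that is explicit in the gain of the linear system.
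\end{abstract}
\end{frontmatter}

\section{Introduction}

Gas transmission networks must follow loads that change within the day, and predictive control of their compressors requires a flow model that can be optimized quickly. Linear models meet this requirement. Comparisons with field data show, however, that linear approximations of friction can produce large peak errors \cite{hennings}. An operator therefore needs to know how large, and how fast, a variation may be before a linear prediction becomes unreliable.

Baker, Shivakumar, Armbruster, Platte, and Zlotnik \cite{baker} answer this question for a lumped element model without the convective term. Their Theorem 2 assumes a Hurwitz state matrix $\overline A$, positive nominal flows, constant supply densities and compressor ratios, and a nonlinear solution that stays within relative distance $\kappa$ of the nominal state. It concludes that the linearization error is at most
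\begin{equation}
\left(\frac{a\kappa^2}{(1-\kappa)^2}+\frac{b\kappa^2}{1-\kappa}\right)\int_0^t\|e^{\overline A\tau}\|\,d\tau, \label{eq:old}
\end{equation}
where $a$, $b$, and $\overline A$ belong to the chosen discretization. The corresponding question for the isothermal Euler equations is posed there as an open problem.

Related results exist for the continuous equations. Small classical solutions exist on any fixed horizon \cite{lijin,wang}, and solutions of small total variation exist at junctions \cite{colombo}. Lyapunov methods bound the distance from a steady state for regular data under dissipativity conditions \cite{bastincoron,bch,gugat}. Relative energy estimates compare Lipschitz flows on networks with energy-conserving junctions \cite{eggergiesselmann}, and weakly nonlinear approximations of solutions of small variation are justified in $L^1$ for the Cauchy problem \cite{dipernamajda}. We are not aware of a result that identifies the order of the linearization error on a network in terms of the amplitude and regularity of the inputs.

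This paper determines that order for subsonic steady nominal states. If the inputs have small amplitude $\kappa$ and modulus of continuity $\omega$, and the initial state is compatible and $\kappa$-close to nominal in $C^1$, then the error is at most
\begin{equation}
C\left(\kappa^2+\omega(\kappa)\right). \label{eq:law}
\end{equation}
The second term arises because a variation of size $\kappa$ shifts the arrival times of waves by $O(\kappa)$. The network may contain cycles, all inputs may vary in time, and flows may vanish or reverse. For classical solutions, \eqref{eq:law} holds in the maximum norm, and closeness to the nominal state is part of the conclusion (Theorem 2). For entropy solutions with strong traces that stay within $\kappa$ of the nominal state, it holds in $L^2$ (Theorem 3). Finite horizons require no stability assumption. The infinite horizon requires stable eigenvalues, as in \cite{baker}, and one further condition on attenuation by friction. Theorem 4 shows that \eqref{eq:law} is attained on every network, so that the error can be of first order in $\kappa$.

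A second contribution is the form in which \eqref{eq:old} does extend to the Euler equations. Theorem 1 gives an explicit quadratic bound, in the maximum norm, on moving time averages of the error. It applies to all bounded weak solutions with strong traces and density bounded away from zero. It requires no smallness, input regularity, or entropy condition.

Section \ref{sec:network} states the flow equations, and Section \ref{sec:linear} derives the linear system with its exact remainder. Section \ref{sec:eig} collects the linear estimates needed for long horizons. The error bounds are proved in Section \ref{sec:error} and shown to be sharp in Section \ref{sec:examples}. Section \ref{sec:conclusion} discusses the remaining questions.

\section{Network Flow Equations} \label{sec:network}

We use the network model of \cite{baker} with the convective term retained. The network is a finite connected graph without self-loops. Its nodes form a nonempty supply set $\mathcal V_s$ and a withdrawal set $\mathcal V_w$. Each pipe has length $\ell$, cross-sectional area $\chi$, and friction coefficient $K=\lambda/(2D)$, and we omit the pipe index. Density $\rho$, mass flux $\varphi$, and velocity $v=\varphi/\rho$ satisfy
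\begin{equation}
\partial_t\rho+\partial_x\varphi=0,\qquad
\partial_t\varphi+\partial_x(\sigma^2\rho+\rho v^2)=-K\rho v|v|, \label{eq:euler}
\end{equation}
where $\sigma$ is the sound speed. All quantities are expressed in fixed reference units.

Each end of a pipe is called a port. Let $\mathcal P_j$ be the set of ports at node $j$, and set $n_p=1$ at $x=\ell$ and $n_p=-1$ at $x=0$. The boundary conditions are
\begin{equation}
\rho_p=\mu_p\bm\rho_j\ \ (p\in\mathcal P_j),\quad
\bm\rho_j=\bm s_j\ \ (j\in\mathcal V_s),\quad
\sum_{p\in\mathcal P_j}n_p\chi_p\varphi_p=\bm w_j\ \ (j\in\mathcal V_w). \label{eq:bc}
\end{equation}
The inputs are the compressor ratios $\mu_p(t)$, which equal one at ports without a compressor, the supply densities $\bm s_j(t)$, and the withdrawals $\bm w_j(t)$.

Overlines denote a fixed smooth steady state with $\overline\rho>0$ and Mach number $M=\max|\overline v|/\sigma<1$. On each pipe, $\overline\varphi$ is constant and
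\begin{equation}
\overline\rho'/\overline\rho=-K\overline v|\overline v|/(\sigma^2-\overline v^2). \label{eq:steady}
\end{equation}
The input variation $g(t)$ is the vector with components $g_p=\mu_p/\overline\mu_p-1$, $\bm s_j/\overline{\bm s}_j-1$, and $\bm w_j-\overline{\bm w}_j$. It is always bounded and measurable.

A \emph{weak solution} is a bounded distributional solution of \eqref{eq:euler}, with density bounded away from zero, that is continuous in time with values in $L^1$ and has strong $L^1_{\rm loc}$ traces satisfying \eqref{eq:bc}. It is \emph{classical} if it is $C^1$ on each closed pipe. For $0<|\xi|<1$, the convex entropies of Huang and Wang \cite{huangwang} and their fluxes are
\begin{equation}
\eta_\xi=\big(\rho e^{\xi v/\sigma}\big)^{1/(1-\xi^2)},\qquad Q_\xi=(v+\sigma\xi)\eta_\xi. \label{eq:entropy}
\end{equation}
A weak solution is an \emph{entropy solution} if $\partial_t\eta_\xi+\partial_xQ_\xi\le-K\rho v|v|\,\partial_\varphi\eta_\xi$ in distributions for all such $\xi$.

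Unmarked norms are essential suprema over the network and the time interval under consideration. Matrices carry the induced maximum norm.

\section{Linear Control System} \label{sec:linear}

Linearization of \eqref{eq:euler} about the steady state gives
\begin{equation}
\partial_t\rho+\partial_x\varphi=0,\qquad
\partial_t\varphi+\partial_x\big((\sigma^2-\overline v^2)\rho+2\overline v\varphi\big)+K|\overline v|(2\varphi-\overline v\rho)=0, \label{eq:lin}
\end{equation}
and the product in \eqref{eq:bc} becomes $\overline\mu_p\bm\rho_j+(\mu_p-\overline\mu_p)\overline{\bm\rho}_j$. The linear solution $(\rho_{\rm lin},\varphi_{\rm lin})$ always has the same initial state and inputs as the nonlinear one.

For a variation $(r,q)$ of density and flux, put $r_0=r/\overline\rho$ and $q_0=(q-\overline vr)/\overline\rho$, and define the wave coordinates $\mathcal W(r,q)^\pm=r_0\pm q_0/\sigma$. With $c_\pm=\overline v\pm\sigma$, the relation $d=\mathcal W(r,q)$ is inverted by
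\begin{equation}
r=\overline\rho(d^++d^-)/2,\qquad q=\overline\rho(c_+d^++c_-d^-)/2. \label{eq:inverse}
\end{equation}
The nonlinear variation, the linear variation, and the error are
\[
\zeta=\mathcal W(\rho-\overline\rho,\varphi-\overline\varphi),\qquad
z=\mathcal W(\rho_{\rm lin}-\overline\rho,\varphi_{\rm lin}-\overline\varphi),\qquad
\bm e=\zeta-z.
\]
By \eqref{eq:inverse}, a bound on $\bm e$ bounds the errors in density and flux. At a port, the superscripts ``in'' and ``out'' mark the components entering and leaving the pipe. Define
\[
(\mathcal Ld)^\pm=\partial_td^\pm+c_\pm\partial_xd^\pm-b_\pm(d^\mp-d^\pm),\qquad
b_\pm=K|\overline v|\frac{2\sigma\pm\overline v}{2(\sigma\pm\overline v)}\ge0,
\]
and the reflection matrix
\begin{equation}
H_{pp'}=-\delta_{pp'}+\frac{2\sigma\chi_{p'}\overline\rho_{p'}}{\sum_{i\in\mathcal P_j}\chi_i\overline\rho_i(\sigma-n_i\overline v_i)}, \label{eq:H}
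\end{equation}
where the fraction is present only if $p$ and $p'$ belong to the same withdrawal node $j$.

{\bf Proposition 1} {\it There is a constant matrix $B$ such that $\mathcal Lz=0$ and $z^\rin=Hz^\rout+Bg$. For every weak solution,
\begin{equation}
(\mathcal L\bm e)^\pm=\mp\frac{\partial_xR+K\widetilde R}{\sigma\overline\rho},\qquad
\bm e^\rin=H\bm e^\rout+B\widehat g,\qquad \bm e(0)=0, \label{eq:error}
\end{equation}
where $R=\rho(v-\overline v)^2$ and $|\widetilde R|\le R$. The only nonzero components of $\widehat g$ are $\widehat g_p=g_p(\bm\rho_j/\overline{\bm\rho}_j-1)$, for $p\in\mathcal P_j$.}

{\bf Proof} We have the identities
\[
\rho v^2=2\overline v\varphi-\overline v^2\rho+R,\qquad
\rho v|v|=|\overline v|(2\varphi-\overline v\rho)+\widetilde R,
\]
with $\widetilde R=\rho\,(v|v|-\overline v|\overline v|-2|\overline v|(v-\overline v))$. The derivative of $v|v|$ has Lipschitz constant two, so $|\widetilde R|\le R$. Suppose $(r,q)$ solves \eqref{eq:lin} with a force $f$ on the right of the second equation. By \eqref{eq:steady},
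\begin{align*}
(\partial_t+\overline v\partial_x)r_0+\partial_xq_0+(\overline\rho'/\overline\rho)q_0&=0,\\
(\partial_t+\overline v\partial_x)q_0+\sigma^2\partial_xr_0+(2K|\overline v|-\overline v\,\overline\rho'/\overline\rho)q_0&=f/\overline\rho.
\end{align*}
Adding $\pm1/\sigma$ times the second line to the first gives $(\mathcal L\mathcal W(r,q))^\pm=\pm f/(\sigma\overline\rho)$. We take $f=0$ for $z$ and $f=-\partial_xR-K\widetilde R$ for $\zeta$.

Let $\bm r_j$ be the relative variation of nodal density. By \eqref{eq:inverse}, the linear density condition reads $z_p^\rin=2(\bm r_j+g_p)-z_p^\rout$, and hence
\[
n_pq_p=\overline\rho_p\big(\sigma z_p^\rout-(\sigma-n_p\overline v_p)(\bm r_j+g_p)\big).
\]
At a supply node $\bm r_j$ is prescribed. At a withdrawal node it is determined by the mass balance. This yields \eqref{eq:H} and defines $B$. The nonlinear conditions differ only in that $g_p$ is replaced by $g_p+g_p\bm r_j$. \hfill$\square$

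The same identity sharpens \eqref{eq:old}. Relative variations of at most $\kappa<1$ in density and flux give
\begin{equation}
R=(\varphi-\overline v\rho)^2/\rho\le4\kappa^2\overline\rho\,\overline v^2/(1-\kappa). \label{eq:tube}
\end{equation}
The lumped error is forced only by $-K\widetilde R$, so the factor in parentheses in \eqref{eq:old} may be replaced by $4\kappa^2\max(K\overline\rho\,\overline v^2)/(1-\kappa)$. This at least halves it, because the constants $a$ and $b$ of \cite{baker} are each at least $4\max(K\overline\rho\,\overline v^2)$. For the Euler equations, the difficulty is the term $\partial_xR$, which amplitude does not control.

For bounded data, the problem $\mathcal Ld=f$, $d^\rin=Hd^\rout+f_\partial$ has a unique solution, obtained by integrating along characteristics on successive short intervals. We define the \emph{gain} $\Gamma_T\ge1$ as the least constant for which
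\begin{equation}
\|d\|\le\Gamma_T\big(\|d(0)\|+\|f\|+\|f_\partial\|\big) \label{eq:gain}
\end{equation}
on $[0,T)$. It is finite for $T<\infty$ and takes the place of the integral in \eqref{eq:old}.

\section{Eigenvalue and Attenuation Analysis} \label{sec:eig}

This section prepares the estimates that are uniform in time. Define the matrix $P$ by $P_{pp'}=\exp(-\int_0^\ell b_\pm/|c_\pm|\,dx)$ if the wave of sign $\pm$ enters a pipe at $p'$ and leaves it at $p$, and by $P_{pp'}=0$ otherwise. We use two conditions, in which $|H|$ is taken componentwise.
\begin{itemize}
\item[(A1)] Every nonzero solution $e^{st}d(x)$ of the unforced linear system has $\operatorname{Re}s<0$.
\item[(A2)] The spectral radius of $|H|P$ is less than one.
\end{itemize}
Condition (A1) corresponds to the Hurwitz hypothesis of \cite{baker}. Condition (A2) is the classical boundary dissipativity condition \cite{bastincoron} with attenuation in the pipes included. A horizon $T$ is \emph{admissible} if it is finite, or if $T=\infty$ and both conditions hold. Unless stated otherwise, constants $C$ and those implied by $O(\cdot)$ depend only on the network, the steady state, and $T$.

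Let $u(t,x)$ be a $C^1$ function with $\|u\|\le u_0\le\sigma(1-M)/2$. An \emph{arc} of sign $\pm$ is a segment of a solution of $\dot x=c_\pm+u$ within one pipe. There are $t_0,t_1>0$, independent of $u$, such that every complete transit lasts at least $t_0$ and every arc lasts at most $t_1$. Let $J(d)$ be the supremum of $|\int d^\mp dt|$ over all arcs of sign $\pm$. If $u=0$, we allow bounded measurable $d$ and use almost every arc.

If $d=\mathcal W(r,q)$ and $\partial_tr+\partial_xq=0$, then each pipe carries a mass potential $\psi$ with $\partial_x\psi=r$ and $\partial_t\psi=-q$. By \eqref{eq:inverse},
\begin{equation}
(\partial_t+c_\pm\partial_x)\psi=\pm\sigma\overline\rho\,d^\mp. \label{eq:potential}
\end{equation}
Let $\osc(d)$ be the largest oscillation of $\psi$ over one pipe and one unit of time. Along an arc, $\dot\psi=\pm\sigma\overline\rho d^\mp+ur$. Dividing by $\sigma\overline\rho$ and integrating by parts gives, if $d$ is continuous or $u=0$,
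\begin{equation}
J(d)\le C\big(\osc(d)+\|u\|\|d\|\big). \label{eq:J}
\end{equation}

{\bf Proposition 2} {\it Assume that $T<\infty$ or that (A2) holds. There are $u_0,\gamma,C>0$ with the following property. If $\dot d^\pm=b_\pm(d^\mp-d^\pm)+f^\pm$ along arcs and $d^\rin=Hd^\rout+f_\partial$, then for $t<T$,}
\[
\|d(t)\|\le C\big(e^{-\gamma t}\|d(0)\|+\|f\|+\|f_\partial\|+J(d)\big).
\]

{\bf Proof} Put $\mathcal S=\|f\|+\|f_\partial\|+J(d)$. Follow an arc backward from time $t$ to the time $t'$ at which it meets a port or the initial line. With $W(s)=\exp(-\int_s^tb_\pm)\le1$,
\[
d^\pm(t)=W(t')d^\pm(t')+\int_{t'}^tW(b_\pm d^\mp+f^\pm)\,ds.
\]
The function $Wb_\pm$ is uniformly Lipschitz on the arc, so integration by parts bounds the integral by $C\mathcal S$. For a complete transit, $W(t')\le(1+Cu_0)P_{pp'}$.

Choose a positive vector $\pi$ with $|H|P\pi\le\theta\pi$, where $\theta<1$ under (A2). Set $\theta_1=(1+Cu_0)\theta$ and $m(t)=\max_p|d_p^\rin(t)|/\pi_p$, with $m=0$ for $t<0$. Then
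\[
m(t)\le\theta_1\sup_{[t-t_1,\,t-t_0]}m+C\mathcal S+C\|d(0)\|\,\bm 1_{t\le t_1}.
\]
For finite $T$, at most $T/t_0+1$ iterations give the claimed bound on $m$. Under (A2), choose $u_0$ and $\gamma$ so that $\theta_1e^{\gamma t_1}<1$. Induction in steps of $t_0$ then gives $m(t)\le C(\mathcal S+e^{-\gamma t}\|d(0)\|)$. One more integration along arcs bounds $d$ inside the pipes. \hfill$\square$

The next result belongs to the spectral theory of linear hyperbolic systems \cite{neves}. We include a proof for the norm used here.

{\bf Proposition 3} {\it Conditions (A1) and (A2) imply $\Gamma_\infty<\infty$.}

{\bf Proof} Let $S(t)$ be the unforced solution operator on complex $L^\infty$. Proposition 2 and \eqref{eq:J}, with $u=0$, give a time $t_*$ such that
\[
\|S(t_*)d\|\le\tfrac12\|d\|+C\|\psi\|.
\]
Here $\psi$ is the potential of $S(\cdot)d$ on $[0,t_*]$, normalized by $\psi(0,0)=0$ on each pipe. The map $d\mapsto\psi$ is compact by the Arzel\`a--Ascoli theorem. For $|\vartheta|\ge1$, the operator $S(t_*)-\vartheta$ therefore has closed range and finite-dimensional kernel. Its index is locally constant and vanishes for large $\vartheta$, so it vanishes for all $|\vartheta|\ge1$.

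A spectral value with $|\vartheta|\ge1$ would thus have a nonzero finite-dimensional eigenspace. The semigroup preserves this space and is continuous on it, because solutions are continuous in $L^1$. It would contain a mode with $e^{st_*}=\vartheta$, contrary to (A1). Hence $S(t)$ decays exponentially. Summing the responses to forcing on successive unit intervals proves the claim. \hfill$\square$

Both conditions hold for slow flows in sufficiently long pipes, whatever the topology. Define the attenuation number of a pipe by $\mathcal A=\int_0^\ell K|\overline v|/\sigma\,dx$.

{\bf Proposition 4} {\it Condition (A2) holds if every pipe satisfies
\begin{equation}
\mathcal A>(1+M)^2\ln\frac{3-M}{1-M}. \label{eq:atten}
\end{equation}
Moreover, fix the graph, the lengths, the areas, and $\sigma$. If the nominal densities lie in a fixed compact subset of $(0,\infty)$ and the attenuation numbers lie in a fixed compact subset of $(\ln3,\infty)$, then (A1) and (A2) hold for all sufficiently small $M$.}

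{\bf Proof} The first claim follows from $\|H\|\le1+2/(1-M)$ and $b_\pm/|c_\pm|\ge K|\overline v|/(\sigma(1+M)^2)$.

Suppose that (A1) fails along a sequence with $M\to0$, for modes with $\|d\|=1$ and $\operatorname{Re}s\ge0$. By \eqref{eq:steady}, along a subsequence $c_\pm\to\pm\sigma$, $b_\pm\to b>0$, and $\overline\rho$ converges, all in $C^1$ and with constant limits on each pipe. The constants in Proposition 2 are uniform along the sequence. Apply that proposition to $e^{s(t-t')}d$ on $[0,t']$ and let $t'\to\infty$. For $s\neq0$ the potential is $-e^{s(t-t')}q/s$, so $1\le C/|s|$. Thus $s$ is bounded, $d$ is bounded in $C^1$, and a subsequence converges to a nonzero mode of the limit system.

In the limit, $d^\rout+d^\rin$ is common to the ports of each node and vanishes at supplies, while $\sum\chi\overline\rho(d^\rout-d^\rin)=0$ at withdrawal nodes. As for damped waves on networks \cite{eggerkugler}, the boundary terms in the energy identity cancel, leaving
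\[
\sum_{\rm pipes}\chi\overline\rho\int_0^\ell\Big(\operatorname{Re}s\,(|d^+|^2+|d^-|^2)+b|d^+-d^-|^2\Big)dx=0.
\]
Hence $d^+=d^-$, and subtracting the two equations shows that $d$ is constant on each pipe. Connectivity and the supply condition give $d=0$, a contradiction. \hfill$\square$

For the parameters of Figure 1 in \cite{baker}, namely $D=0.5$ m, $\lambda=0.011$, $\sigma=377$ m/s, and $\overline v\approx8.6$ m/s, the attenuation number is about $0.25$ per kilometer. The right side of \eqref{eq:atten} is about $1.17$, so pipes of 5 km satisfy it.

\section{Error Analysis} \label{sec:error}

We first bound time averages of the error. That bound controls the mass potential, which in turn controls the coupling between the two wave families in the instantaneous estimates.

\subsection{Time-Averaged Error}

For $\tau>0$, write $\langle f\rangle_\tau(t)=\tau^{-1}\int_{\max(t-\tau,0)}^tf(s)\,ds$.

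{\bf Theorem 1} {\it Let $T\le\infty$ satisfy $\Gamma_T<\infty$. Suppose that a weak solution on $[0,T)$ satisfies $\rho(v-\overline v)^2\le\Theta\sigma^2\overline\rho$ and $\|B\widehat g\|\le\Theta_c$. Then, for every $\tau>0$,
\begin{equation}
\|\langle\bm e\rangle_\tau\|\le\Gamma_T\left[\frac{\Theta}{1-M}\left(\frac1\tau+\sigma\max K+2+\|H\|\right)+\Theta_c\right]. \label{eq:averaged}
\end{equation}
Furthermore, $\osc(\bm e)\le C(\Theta+\Theta_c)$.}

{\bf Proof} Because $\bm e(0)=0$, equation \eqref{eq:error} remains valid when $\bm e$, $R$, $\widetilde R$, and $\widehat g$ are extended by zero to negative times. It can therefore be averaged. Set
\[
a=\mathcal W\big((\sigma^2-\overline v^2)^{-1},0\big),\qquad d=\langle\bm e\rangle_\tau+a\langle R\rangle_\tau.
\]
Then $c_\pm a^\pm=\pm1/(\sigma\overline\rho)$, and the calculation in Proposition 1 gives $(\mathcal La)^\pm=\mp K\overline v|\overline v|/(\sigma\overline\rho(\sigma^2-\overline v^2))$. The spatial derivatives of $R$ cancel, and
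\[
(\mathcal Ld)^\pm=a^\pm\frac{R(t)-R(t-\tau)}{\tau}
\mp\frac{K}{\sigma\overline\rho}\left(\langle\widetilde R\rangle_\tau+\frac{\overline v|\overline v|}{\sigma^2-\overline v^2}\langle R\rangle_\tau\right).
\]
We have $0\le a^\pm R\le\Theta/(1-M)$, so
\[
\|\mathcal Ld\|\le\frac{\Theta}{1-M}\left(\frac1\tau+\sigma\max K\right),\qquad
\|d^\rin-Hd^\rout\|\le\frac{(1+\|H\|)\Theta}{1-M}+\Theta_c.
\]
Since $d(0)=0$ and $\Gamma_T\ge1$, inequality \eqref{eq:gain} gives \eqref{eq:averaged}.

Now write $\bm e=\mathcal W(r,q)$ and take $\psi=-\int_0^tq\,ds$, extended by zero. For $\tau\le1$, \eqref{eq:averaged} gives
\[
|\psi(t,x)-\psi(t-\tau,x)|=\tau|\langle q\rangle_\tau|\le C(\Theta+\Theta_c).
\]
The same bound thus holds for $\psi-\langle\psi\rangle_1$. By \eqref{eq:averaged}, it also holds for $\partial_x\langle\psi\rangle_1=\langle r\rangle_1$. Together these estimates bound $\osc(\bm e)$. \hfill$\square$

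Under the amplitude and compressor hypotheses of \cite{baker}, inequality \eqref{eq:tube} allows $\Theta=4M^2\kappa^2/(1-\kappa)$ and $\Theta_c=0$. Averaged pressures and deliveries are therefore predicted to second order, even when shocks are present.

\subsection{Instantaneous Error for Classical Solutions}

We say that the data have \emph{amplitude} $\kappa\in(0,1/2]$ if the following hold. The input is defined on $\mathbb R$, equals a constant $g^0$ for $t<0$, and satisfies $\|g\|\le\kappa$. The initial state satisfies \eqref{eq:bc} with input $g^0$, and $\|\zeta(0)\|_{C^1}\le\kappa$. For $\nu\in\{2,\infty\}$, define
\[
\omega_\nu(h)=\sup_{0\le s\le h}\ \sup_{t\in\mathbb R}\|g(\cdot+s)-g\|_{L^\nu(t,t+1)},\qquad
\varepsilon_\nu=\kappa^2+\omega_\nu(\kappa).
\]
Note that $\varepsilon_2\le\varepsilon_\infty\le3\kappa$. For a field $f$, let $[f]_\nu$ be the supremum of $\|f(\cdot,x)\|_{L^\nu(I)}$ over all locations $x$, including ports, and all intervals $I\subset[0,T)$ of length at most one.

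We compare the nonlinear solution with a smoothed linear solution. Fix a nonnegative $\phi\in C_c^\infty(0,1)$ with unit integral. For an integer $1\le L\le1/\kappa$, put $Z(t)=\int_0^1z(t+L\kappa s)\phi(s)\,ds$.

{\bf Proposition 5} {\it Let $T$ be admissible and let the data have amplitude $\kappa$. Then $Z$ is $C^1$ and $\mathcal LZ=0$. With $C$ independent of $L$,}
\begin{gather*}
\|Z\|\le C\kappa,\qquad \|\partial_xZ\|\le C/L,\qquad [\partial_xZ]_\nu\le C\varepsilon_\nu/\kappa,\\
[Z-z]_\nu+\sup_t\|(Z-z)(t)\|_{L^\nu}+\osc(Z-z)\le CL\varepsilon_\nu.
\end{gather*}

{\bf Proof} The linear solution exists for all time, so a finite horizon may be lengthened by a fixed amount. Write $z=z_1+z_2$, where $z_1$ has initial state $\zeta(0)$ and input $g^0$. The function $z_1-\zeta(0)$ starts from zero, with interior forcing $O(\kappa)$ and boundary forcing $O(\kappa^2)$. Duhamel's formula gives $\|z_1(s)-\zeta(0)\|\le C(\kappa s+\kappa^2)$ for $s\le1$. By \eqref{eq:gain} and time invariance, the same bound holds for $\|z_1(\cdot+s)-z_1\|$.

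For fixed $x$, the response from rest to continuous inputs commutes with time shifts and is bounded by \eqref{eq:gain}. By the Riesz representation theorem, it is convolution with a matrix measure of total variation at most $C$ on the horizon. Mollification extends this representation to bounded inputs. Minkowski's inequality then gives $[z_2(\cdot+s)-z_2]_\nu\le C\omega_\nu(s)$. Since $\omega_\nu(L\kappa)\le L\omega_\nu(\kappa)$, we obtain
\[
\|z\|\le C\kappa,\qquad [z(\cdot+s)-z]_\nu\le CL\varepsilon_\nu\quad(0\le s\le L\kappa).
\]
These inequalities bound $\|Z\|$ and $[Z-z]_\nu$. Because $\int\phi'=0$, they also give $\|\partial_tZ\|\le C/L$ and $[\partial_tZ]_\nu\le C\varepsilon_\nu/\kappa$. The equation $\mathcal LZ=0$ transfers both bounds to $\partial_xZ$. All time derivatives of $Z$ are bounded solutions of this equation, so $Z$ is $C^1$.

Finally, integrate $\mathcal L(Z-z)=0$ forward along characteristics to the ports. This gives $\|(Z-z)(t)\|_{L^\nu}\le CL\varepsilon_\nu$. Increments of the potential are integrals of $Z-z$ at fixed $t$ or fixed $x$, so they obey the same bound. \hfill$\square$

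{\bf Theorem 2} {\it Let $T$ be admissible. There are $\kappa_0,C>0$ such that every classical solution on an interval $[0,T')\subset[0,T)$, with data of amplitude $\kappa\le\kappa_0$, satisfies}
\begin{equation}
\|\zeta\|\le C\kappa,\qquad \|\bm e\|\le C\big(\kappa^2+\omega_\infty(\kappa)\big). \label{eq:classical}
\end{equation}

{\bf Proof} Put $u=v-\overline v$ and $y^\pm=\ln(\rho/\overline\rho)\pm u/\sigma$. Work first on a compact initial time interval on which $Y=\|y\|\le Y_0$, where $Y_0$ is small enough that $\|u\|\le u_0$. There $\zeta=y+O(Y^2)$. The Riemann invariants satisfy
\[
(\partial_t+(v\pm\sigma)\partial_x)(\ln\rho\pm v/\sigma)=\mp Kv|v|/\sigma.
\]
Subtract the steady equation and $\mathcal LZ=0$. Along arcs, $d=y-Z$ then satisfies
\[
\dot d^\pm=b_\pm(d^\mp-d^\pm)\mp K\widetilde R/(\sigma\rho)-u\,\partial_xZ^\pm.
\]
Let $\mathcal S=Y^2+L\varepsilon_\infty$. We have $R=O(Y^2)$ and $\widehat g=O(\kappa Y+\kappa^2)$, and both are $O(\mathcal S)$. Writing $d=\bm e+(z-Z)+O(Y^2)$, we see from Propositions 1 and 5 that
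\[
\|d(0)\|+\|d^\rin-Hd^\rout\|\le C\mathcal S.
\]
Theorem 1 and Proposition 5 give $\osc(\zeta-Z)\le C\mathcal S$. Applying \eqref{eq:J} to $\zeta-Z$ yields $J(d)\le C\mathcal S$. Proposition 2 now gives
\begin{equation}
\|y-Z\|\le C\big(Y^2+L\varepsilon_\infty+Y\|\partial_xZ\|\big), \label{eq:boot}
\end{equation}
with $C$ independent of $L$.

Using $\|\partial_xZ\|\le C/L$, we find $Y\le C_1(L\kappa+Y^2+Y/L)$. Fix $L\ge4C_1$ and reduce $Y_0$ so that $Y_0\le1/(4C_1)$. Then $Y\le2C_1L\kappa$, which is less than $Y_0$ if $\kappa_0$ is small. By continuity, this bound holds throughout $[0,T')$. We return to \eqref{eq:boot} with $\|\partial_xZ\|\le C\varepsilon_\infty/\kappa$ and obtain $\|y-Z\|\le C\varepsilon_\infty$. The result follows from $\bm e=(\zeta-y)+(y-Z)+(Z-z)$. \hfill$\square$

For continuous ramped inputs, \eqref{eq:classical} reads $\|\bm e\|\le C\kappa(\kappa+\|\dot g\|)$. The right side depends only on the planned schedule.

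\subsection{Instantaneous Error for Entropy Solutions}

Steps or steep ramps can create shocks. We treat them by the relative entropy method of Dafermos and DiPerna \cite{dafermos}. The physical energy is not suitable for this purpose, because the conditions \eqref{eq:bc} do not conserve it. We instead combine two entropies from \eqref{eq:entropy} to reproduce the weighted quadratic functionals used for classical solutions \cite{bastincoron}.

{\bf Theorem 3} {\it Let $T$ be admissible. There are $\kappa_0,C>0$ such that every entropy solution on an interval $[0,T')\subset[0,T)$, with data of amplitude $\kappa\le\kappa_0$ and with $\|\zeta\|\le\kappa$, satisfies}
\begin{equation}
\sup_{t<T'}\|\bm e(t)\|_{L^2}\le C\big(\kappa^2+\omega_2(\kappa)\big). \label{eq:shock}
\end{equation}

{\bf Proof} Put $d=\zeta-Z$ and $\varepsilon=\varepsilon_2$, and let $d_\partial$ collect the values of $d$ at the ports.

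\emph{Step 1: weights.} Choose $\gamma\in\mathbb R$ and numbers $N_p>0$. Define $m_\pm(x)>0$ by $(c_\pm m_\pm)'=2(b_\pm-\gamma)m_\pm$, with $|c_\pm|m_\pm=N_p$ at the entry port $p$. Let $t_p$ be the nominal transit time from that port. If $d^\rout=Pw$ and $d^\rin=Hd^\rout$, the total outward flux of $\sum_\pm c_\pm m_\pm(d^\pm)^2$ is
\begin{equation}
\sum_pN_p\big(e^{-2\gamma t_p}w_p^2-(HPw)_p^2\big). \label{eq:flux}
\end{equation}
We make this form positive definite. For finite $T$, take $N_p=1$ and $\gamma$ sufficiently negative. For $T=\infty$, condition (A2) gives $\theta<1$ and positive vectors with $|H|P\pi\le\theta\pi$ and $(|H|P)^\top\pi^*\le\theta\pi^*$. With $N_p=\pi_p^*/\pi_p$, the Cauchy--Schwarz inequality gives $\sum N_p(HPw)_p^2\le\theta^2\sum N_pw_p^2$. We can therefore take $\gamma>0$ small.

\emph{Step 2: entropies.} Write \eqref{eq:euler} as $\partial_tU+\partial_xF(U)=G(U)$ with $U=(\rho,\varphi)$. The $C^1$ function $V=\overline U+\mathcal W^{-1}Z$ solves this system with an additional source $\mathcal R=O(\kappa^2+\kappa|\partial_xZ|)$. By Proposition 5, $[\mathcal R]_2\le C\varepsilon$. For an entropy pair $(\eta,Q)$, define
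\begin{align*}
\eta(U|V)&=\eta(U)-\eta(V)-D\eta(V)(U-V),\\
Q(U|V)&=Q(U)-Q(V)-D\eta(V)(F(U)-F(V)),\\
F(U|V)&=F(U)-F(V)-DF(V)(U-V).
\end{align*}
Subtract the equations for $\eta(V)$ and $D\eta(V)(U-V)$ from the entropy inequality. The symmetry of $D^2\eta\,DF$ gives
\begin{align}
\partial_t\eta(U|V)+\partial_xQ(U|V)\le{}&(D\eta(U)-D\eta(V))G(U)-\partial_xV^\top D^2\eta(V)F(U|V)\nonumber\\
&-(U-V)^\top D^2\eta(V)(G(V)+\mathcal R). \label{eq:relative}
\end{align}
In the variables $(r_0,q_0)$ of Section \ref{sec:linear}, and up to cubic terms,
\[
\eta_\xi(U)/\eta_\xi(\overline U)=\big(1+r_0+\xi q_0/\sigma+\xi^2q_0^2/(2\sigma^2)\big)^{1/(1-\xi^2)}.
\]
The quadratic part of this expression is
\[
\frac{\xi^2}{4(1-\xi^2)^2}\big((1+\xi)(\zeta^+)^2+(1-\xi)(\zeta^-)^2\big).
\]
Fix $\xi<1$ larger than the maximum of $|m_+-m_-|/(m_++m_-)$. There are then smooth positive $\beta_1(x)$ and $\beta_2(x)$ such that $\mathcal H=\beta_1\eta_\xi(U|V)+\beta_2\eta_{-\xi}(U|V)$ and the corresponding flux $\mathcal Q$ satisfy
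\[
\mathcal H=\sum_\pm m_\pm(d^\pm)^2+O(\kappa|d|^2),\qquad
\mathcal Q=\sum_\pm c_\pm m_\pm(d^\pm)^2+O(\kappa|d|^2).
\]
The second expansion holds because $DF(\overline U)$ is $\operatorname{diag}(c_\pm)$ in wave coordinates.

Combine the two inequalities \eqref{eq:relative} with these weights, and freeze $V$ and $\partial_xV$ at their nominal values. Since $DG$ is locally Lipschitz,
\begin{equation}
\partial_t\mathcal H+\partial_x\mathcal Q\le\Pi(d)+C(\kappa+1/L)|d|^2+C|\mathcal R||d|, \label{eq:local}
\end{equation}
where the quadratic form $\Pi$ depends only on $x$, and $C$ is independent of $L$.

To identify $\Pi$, note that for any $C^1$ function $U$, \eqref{eq:relative} becomes an identity once $D\eta(U)-D\eta(V)$ times the residual of $U$ is added. Take $V=\overline U$ and $U=\overline U+\delta\mathcal W^{-1}d$, where $d$ is now any smooth local solution of $\mathcal Ld=0$. The added term is $O(\delta^3)$. Comparing terms of order $\delta^2$ and using the equation for $m_\pm$ gives
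\[
\Pi(d)=-2\gamma\sum_\pm m_\pm(d^\pm)^2+\beta_0d^+d^-,\qquad \beta_0=2(b_+m_++b_-m_-).
\]

\emph{Step 3: finite horizons.} We return to $d=\zeta-Z$. Let $\mathcal E(t)$ be the integral of $\mathcal H$ over the network, which is comparable to $\|d(t)\|_{L^2}^2$. Propositions 1 and 5 give $\mathcal E(0)\le CL^2\varepsilon^2$ and $[d^\rin-Hd^\rout]_2\le CL\varepsilon$. Because \eqref{eq:flux} is positive definite, for small $\kappa$ the outward flux of $\mathcal Q$ is at least
\begin{equation}
c_0|d_\partial|^2-C|d^\rin-Hd^\rout|^2,\qquad c_0>0. \label{eq:trace}
\end{equation}
For finite $T$, take $L=1$ and integrate \eqref{eq:local}. Gronwall's inequality gives $\mathcal E\le C\varepsilon^2$.

\emph{Step 4: the infinite horizon.} Now $\gamma>0$. Fix $L$ large and $\kappa_0$ small so that the first two terms on the right of \eqref{eq:local} sum to at most $-\frac32\gamma\mathcal H+\beta_0d^+d^-$. Consider an interval $[s,t]$ of length at most one. By Theorem 1 and Proposition 5, the potential of $d$ can be normalized there so that $|\psi|\le C\varepsilon$.

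Since $\mathcal Ld=\mathcal L\bm e$, the field $d$ satisfies the differential equation in \eqref{eq:error}. Test its $+$ component with the Lipschitz function $\beta_0\psi/(\sigma\overline\rho)$. By \eqref{eq:potential}, the term in which the transport derivative falls on $\psi$ is $\beta_0d^+d^-$. Every other term contains either $\psi$ itself or the product $R\,\partial_x\psi=O(\kappa^2|d|)$. Thus
\[
\left|\int_s^t\!\!\int\beta_0d^+d^-\right|\le C\varepsilon\left(\varepsilon+\|d(s)\|_{L^2}+\|d(t)\|_{L^2}+\int_s^t\big(\|d\|_{L^2}+|d_\partial|\big)\right).
\]
Integrate \eqref{eq:local} and apply Young's inequality, absorbing $d_\partial$ by \eqref{eq:trace}. For each $\delta\in(0,1)$, we obtain
\begin{equation}
(1-\delta)\mathcal E(t)+\gamma\int_s^t\mathcal E\le(1+\delta)\mathcal E(s)+C_\delta\varepsilon^2. \label{eq:step}
\end{equation}
On $[s',s+1]$, this inequality bounds $\mathcal E(s')$ from below in terms of $\mathcal E(s+1)$. Inserting that bound into the integral in \eqref{eq:step} gives
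\[
(1-\delta)\left(1+\frac{\gamma}{1+\delta}\right)\mathcal E(s+1)\le(1+\delta)\mathcal E(s)+C'_\delta\varepsilon^2.
\]
For small $\delta$ this recursion is a contraction. Hence $\mathcal E\le C\varepsilon^2$ at integer times, and at all times by \eqref{eq:step}. In both cases, \eqref{eq:shock} follows from $\bm e=d+(Z-z)$ and Proposition 5. \hfill$\square$

Sampled controllers apply piecewise constant inputs. With a fixed sampling interval, such inputs have $\omega_2(\kappa)=O(\kappa^{3/2})$. Under the hypotheses of Theorem 3, the instantaneous error is then $O(\kappa^{3/2})$ in $L^2$, while its averages over a fixed window are $O(\kappa^2)$ in the maximum norm.

\section{Worst-Case Examples} \label{sec:examples}

We now show that the order in Theorems 2 and 3 cannot be improved. The input combines a slow variation, which changes the wave speed, with a small rapid oscillation. Koch and Tzvetkov \cite{koch} used this kind of interaction to disprove uniform continuity of a solution map.

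We need the following existence result \cite{lijin,wang}. Consider a diagonal quasilinear hyperbolic system on an interval, with $C^1$ coefficients and source, nonzero speeds, and zero as a steady state. Suppose that the incoming components are $C^1$ functions of the outgoing ones plus a forcing term. On any fixed time interval, it has a unique $C^1$ solution whenever the initial state and forcing are $C^1$-compatible and sufficiently small in $C^1$. After rescaling the pipes, this applies to the variables $y^\pm$ when only supply densities vary. Indeed, Proposition 1 and the implicit function theorem put \eqref{eq:bc} in the required form.

{\bf Theorem 4} {\it Fix any network and subsonic steady state, and let $t_*>0$ be less than every nominal transit time. There are $c_0,\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$ and $\kappa^2\le\varepsilon\le\kappa$, some smooth variation $g$ of a single supply density has the following properties. It vanishes for $t\le0$ and satisfies
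\begin{equation}
\|g\|\le\frac\kappa2,\qquad |g(t+h)-g(t)|\le\frac{\kappa h+\varepsilon\min(1,h/\kappa)}2\quad(h>0). \label{eq:modulus}
\end{equation}
The solution starting from the steady state is classical on $[0,t_*]$, satisfies $\|\zeta\|\le\kappa$ there, and has}
\[
\int_0^{t_*}\|\bm e(t)\|_{L^1}\,dt\ge c_0\varepsilon.
\]

{\bf Proof} Fix a smooth function $g_*$ that vanishes for $t\le0$, is positive on $(0,t_*]$, and satisfies $|g_*|,|\dot g_*|\le1/4$. For $\theta,\delta\in(0,1)$, put
\[
\kappa_1=\theta\kappa,\qquad\varepsilon_1=\theta\delta\varepsilon,\qquad
g(t)=g_*(t)\big(\kappa_1+\varepsilon_1\sin(t/\kappa_1)\big).
\]
Then \eqref{eq:modulus} holds and $\|\dot g\|\le\kappa+\delta$. Fix $\delta$ and $\kappa_0$ so small that a classical solution exists on $[0,t_*]$. Theorem 2 gives $\|\zeta\|\le C\kappa_1$. Here and below, constants are independent of $\theta$.

Orient the pipes at the chosen supply node away from it. On these pipes, define
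\[
X(x)=\int_0^x\frac{dx'}{c_+},\qquad \Phi=\frac{t-X}{\kappa_1},\qquad
A=2g_*(t-X)\exp\left(-\int_0^x\frac{b_+}{c_+}\,dx'\right).
\]
Consider the field with components $A\sin\Phi$ and $-\kappa_1b_-c_+A\cos\Phi/(2\sigma)$ on these pipes, and zero elsewhere. On $[0,t_*]$, it solves the linear system with input $g_*\sin(t/\kappa_1)$ up to interior and boundary forcing $O(\kappa_1)$. Let $z_*$ be the smooth linear response to $g_*$, and set $\Delta=z_*^+-z_*^-$. By \eqref{eq:gain},
\[
z^+-z^-=\kappa_1\Delta+\varepsilon_1A\sin\Phi+O(\kappa_1^2).
\]
Since $R=\sigma^2\overline\rho^2(\zeta^+-\zeta^-)^2/(4\rho)$, it follows that
\begin{equation}
R=\tfrac14\sigma^2\overline\rho\,(\kappa_1\Delta+\varepsilon_1A\sin\Phi)^2+O(\kappa_1|\bm e|+\kappa_1^3). \label{eq:Rexp}
\end{equation}

Choose one of these pipes. We claim that $\Delta$ does not vanish identically in the region $0<X(x)<t<t_*$, where $A>0$. Otherwise $z_*^+=z_*^-$ would solve two transport equations with different speeds and would be constant there. This is impossible, because it vanishes on $t=X(x)$ and equals $g_*(t)$ at $x=0$. Hence there is a smooth $\varrho$, compactly supported in the region, with $I=\iint\varrho\Delta A/c_+\ne0$.

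Test the $+$ equation in \eqref{eq:error} with $\varrho\cos\Phi$, and write $E=\int_0^{t_*}\|\bm e\|_{L^1}dt$. Because $(\partial_t+c_+\partial_x)\Phi=0$, we obtain
\[
\frac1{\kappa_1}\left|\iint\frac{\varrho R\sin\Phi}{\sigma\overline\rho c_+}\right|\le C(E+\kappa_1^2).
\]
Substitute \eqref{eq:Rexp}. Integration by parts in time shows that the integrals of $\sin\Phi$, $\sin^3\Phi$, and $\cos2\Phi$ against fixed test functions are $O(\kappa_1)$. The left side therefore equals $\sigma|I|\varepsilon_1/4+O(E+\kappa_1^2)$. For some $c_1>0$,
\[
E\ge c_1\varepsilon_1-C\kappa_1^2\ge\theta(c_1\delta-C\theta)\varepsilon.
\]
A sufficiently small fixed $\theta$ makes this coefficient positive and ensures that $\|\zeta\|\le\kappa$. \hfill$\square$

These inputs have $\kappa^2+\omega_\nu(\kappa)\le2\varepsilon$ for both values of $\nu$. Theorems 2 and 3 are thus attained, up to a constant, at every error level between $\kappa^2$ and $\kappa$.

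For example, fix $0\le\alpha\le1$ and consider data of amplitude $\kappa$ with $|g(t+h)-g(t)|\le\kappa h^\alpha$. Taking $\varepsilon=\kappa^{1+\alpha}$ in \eqref{eq:modulus} gives an input in this class. The worst error over the solutions covered by either theorem therefore has exact order $\kappa^{1+\alpha}$. The case $\alpha=0$ shows that a quadratic bound in terms of amplitude alone fails for the Euler equations, even for classical solutions. This is consistent with \eqref{eq:old}, which concerns a fixed discretization without convection.

\section{Conclusions} \label{sec:conclusion}

Near a subsonic steady state of any pipeline network, the worst-case error of the linearized isothermal Euler equations has order $\kappa^2+\omega(\kappa)$ for the solutions and horizons considered here. Averages over a fixed time window remain accurate to order $\kappa^2$. For steady nominal states, this answers the question raised in \cite{baker}. In predictive control, amplitude limits suffice for second-order accuracy of averaged quantities, whereas instantaneous constraints also call for limits on the rate of the inputs.

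Several questions remain. The instantaneous bounds on the infinite horizon use condition (A2), which can fail for short or idle pipes, and their constants are not computed. Theorem 3 assumes that an entropy solution exists and stays near the nominal state, and it gives no instantaneous bound in the maximum norm. Finally, the lumped result in \cite{baker} permits unsteady nominal states. Extending the present bounds to that setting would cover repeated linearization along a transient.

\begin{thebibliography}{99}

\bibitem{baker} L. S. Baker, S. Shivakumar, D. Armbruster, R. B. Platte, and A. Zlotnik. Linear system analysis and optimal control of natural gas dynamics in pipeline networks. arXiv:2305.06658.

\bibitem{bastincoron} G. Bastin and J.-M. Coron. {\em Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.

\bibitem{bch} G. Bastin, J.-M. Coron, and A. Hayat. Input-to-state stability in sup norms for hyperbolic systems with boundary disturbances. arXiv:2004.12026.

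\bibitem{colombo} R. M. Colombo, G. Guerra, M. Herty, and V. Schleper. Optimal control in networks of pipes and canals. {\em SIAM J. Control Optim.}, 48:2032--2050, 2009.

\bibitem{dafermos} C. M. Dafermos. {\em Hyperbolic Conservation Laws in Continuum Physics}, Chapter V. Springer, 4th edition, 2016.

\bibitem{dipernamajda} R. J. DiPerna and A. Majda. The validity of nonlinear geometric optics for weak solutions of conservation laws. {\em Comm. Math. Phys.}, 98:313--347, 1985.

\bibitem{eggergiesselmann} H. Egger and J. Giesselmann. Stability and asymptotic analysis for instationary gas transport via relative energy estimates. {\em Numer. Math.}, 153:701--728, 2023.

\bibitem{eggerkugler} H. Egger and T. Kugler. Damped wave systems on networks: Exponential stability and uniform approximations. {\em Numer. Math.}, 138:839--867, 2018.

\bibitem{gugat} M. Gugat, M. Herty, M. Schuster, and Y. Zhou. Optimal nodal control and the exponential turnpike property for the flow in gas networks. arXiv:2609.26572.

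\bibitem{hennings} F. Hennings. Benefits and limitations of simplified transient gas flow formulations. arXiv:2206.06244.

\bibitem{huangwang} F. Huang and Z. Wang. Convergence of viscosity solutions for isothermal gas dynamics. {\em SIAM J. Math. Anal.}, 34:595--610, 2002.

\bibitem{koch} H. Koch and N. Tzvetkov. Nonlinear wave interactions for the Benjamin--Ono equation. {\em Int. Math. Res. Not.}, (30):1833--1847, 2005.

\bibitem{lijin} T.-T. Li and Y. Jin. Semi-global $C^1$ solution to the mixed initial-boundary value problem for quasilinear hyperbolic systems. {\em Chinese Ann. Math. Ser. B}, 22:325--336, 2001.

\bibitem{neves} A. F. Neves, H. S. Ribeiro, and O. Lopes. On the spectrum of evolution operators generated by hyperbolic systems. {\em J. Funct. Anal.}, 67:320--344, 1986.

\bibitem{wang} Z. Wang. Exact controllability for nonautonomous first order quasilinear hyperbolic systems. {\em Chinese Ann. Math. Ser. B}, 27:643--656, 2006.

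\end{thebibliography}
\end{document}
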